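# Outer Channel of DNA-Based Data Storage: The Exchange Rate between Substitutions and Erasures for Codes with Distinct Strands

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outer channel of DNA-based data storage shuffles $n$ strands of $l\sim\beta\log_2 n$ bits, where $\beta>1$. Each strand arrives correctly with probability $p_c$ and is otherwise erased or replaced by a random string. The capacity $C=p_c(1-1/\beta)$ does not distinguish the two kinds of error. We ask how far an individual code can distinguish them. We consider optimal decoding of all codes, linear or not, whose codewords consist of distinct strands. Fix an outer channel with positive substitution probability, and compare it with the channel that keeps each strand with probability $p$ and erases the rest.

For $p<C$ and large $n$, we prove that the frame error rate of every such code on the outer channel is at most a constant times its frame error rate under these erasures. For $p>C$, we construct codes near the erasure capacity for which the two error rates tend to one and zero, respectively. For $C<p<p_c$, every code that is reliable under the erasures has a subcode that is reliable on the outer channel and stores at most $n^\delta$ fewer bits, for any $\delta>\beta(1-C/p)$. This exponent is optimal. More generally, apart from boundary cases, we determine when one outer channel is at least as good as another for all such codes with a given minimum-distance exponent.

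## I. Introduction

In DNA-based data storage, a file is spread over $n$ short strands that are kept without order. An inner code protects each strand, and an outer code protects the collection. He *et al.* [1] described what the outer code sees by the *outer channel* $W=(p_c,p_e,p_s)$. Its input consists of $n$ strings of $l$ bits. Independently, each string is received correctly with probability $p_c$, erased with probability $p_e$, or replaced with probability $p_s$ by a uniformly random different string. The results are then shuffled. When $l/\log_2 n\to\beta>1$, as we assume in all asymptotic statements, the capacity is [1, Theorem 1]

$$C=p_c(1-1/\beta).\tag{1}$$

Since only $p_c$ appears in (1), a substitution costs no more capacity than an erasure.

Capacity concerns the best code. An archive, however, is written with one particular code, which may have been designed and tested for lost strands alone. This suggests the following question.

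*How many erasures must a code tolerate in order to be guaranteed to work on the outer channel, whatever its structure?*

Let $E_p=(p,1-p,0)$ be the channel that keeps each strand with probability $p$ and erases the others. In view of (1), one might expect reliability on $E_p$ to suffice whenever $p<p_c$. We show that this is false, and that the correct boundary is $p=C$.

Throughout, a *code* is a family of codewords each consisting of $n$ **distinct** strings, as in [3]. This includes every code whose strands carry addresses. We write $\mathrm{FER}(\mathcal X,W)$ for the frame error rate of a code $\mathcal X$ on $W$, with a uniform codeword and optimal decoding. A sequence of codes is *reliable* if its FER tends to zero.

### A. Related Work

The capacity of $E_p$ was found by Shomorony and Heckel [2], and (1) extends their formula to substitutions. The achievability proof in [1] uses random linear codes over a large field. It makes no statement about a prescribed code.

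For memoryless channels, passing from erasures to errors has been studied mainly for linear codes. By [5] and [6], a linear code over $\mathbb F_q$ with distance $\omega(\log n)$ that is reliable at erasure probability $e$ is also reliable on channels with Bhattacharyya parameter below $(q^e-1)/(q-1)$. For large $q$, this permits only a vanishing fraction of substitutions. Kougang-Yombi and Hązła [7] improved the guarantee for linear codes of positive relative distance. Hassani, Kudekar, Mondelli and Urbanke [8] recently obtained the sharp comparison for binary linear codes. They also observed that it fails for a nonlinear code consisting of words of weight one.

For arbitrary codes, Rudra and Uurtamo [4] proved that random errors over a large alphabet can be corrected almost up to the relative minimum distance. List-decoding consequences of erasure performance appear in [10]. Körner and Marton [9] compared memoryless channels by asking that each good code for one contain a subcode of almost the same rate that is good for the other. Theorem 2 below determines the exponent of the corresponding loss for the outer channel. Table I summarizes the closest results.

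**Table I. Comparison with earlier results**

| Work | Codes | Channel | Guarantee |
|---|---|---|---|
| [1], [2] | optimized | outer channel, $E_p$ | capacity |
| [5]–[7] | linear, with a distance condition | memoryless | from erasure performance |
| [8] | binary linear | memoryless, binary input | from erasure performance, sharp |
| [4] | arbitrary | large alphabet, no shuffling | from minimum distance |
| this work | arbitrary, distinct strands | outer channel | from performance on another outer channel, sharp |

Several ingredients of our proofs come from elsewhere. The decoder is that of [1]. Exposing a random sample in two rounds is standard in random graph theory. Reading the true strands of one codeword as noise for another is a form of the planting trick [11], and is close to the counting argument of [12]. Double counting also turns a decoding guarantee into a bound on neighbouring codewords in [7]. Our counterexamples use pulse-position words, like the weight-one example in [8]. The sharpness proof in [8] likewise places a weak component inside a capacity-achieving code.

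### B. Main Contributions

The first result gives the capacity a second operational meaning.

**Theorem 1 (exchange rate).** *Fix $\beta>1$, an outer channel $W$ with $p_c>0$ and $p_s>0$, and $p\in(0,1)$. Let $C$ be given by (1).*

*(a) If $p<C$, there is a constant $K$ such that, for all large $n$, every code $\mathcal X$ with distinct strands satisfies*
$$\mathrm{FER}(\mathcal X,W)\le K\cdot\mathrm{FER}(\mathcal X,E_p).$$

*(b) If $p>C$, there are index-based codes $\mathcal X_n$ with $\mathrm{FER}(\mathcal X_n,E_p)\to0$ and $\mathrm{FER}(\mathcal X_n,W)\to1$. Their rate can be taken arbitrarily close to the capacity of $E_p$.*

The intuition is as follows. Under erasures alone, a received strand can be worth $l$ bits, since its address may be as informative as its data. Once $\Theta(n)$ random strings are mixed in, it is worth at most about $l-\log_2n$ bits. The ratio is $1-1/\beta$. The capacity does not see this loss, because a typical strand has a predictable address. Frame error rate does see it, because it can depend on a few exceptional strands.

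The second result measures the damage when $p$ lies between $C$ and $p_c$.

**Theorem 2 (price of substitutions).** *In the setting of Theorem 1, let $C<p<p_c$ and put*
$$\delta^*=\beta(1-C/p)\in(0,1).$$

*(a) Let $\delta>\delta^*$, and let $\mathcal X_n$ be codes with distinct strands that are reliable on $E_p$. On $W$, the decoder (3) gets fewer than $n^\delta$ strands wrong with probability tending to one. Moreover, $\mathcal X_n$ has subcodes that are reliable on $W$ and store at most $n^\delta$ fewer bits.*

*(b) Let $0\le\delta<\delta^*$. There are index-based codes that are reliable on $E_p$, have minimum distance at least $n^\delta$ for large $n$, and have the following property. Every sequence of subcodes storing at most $n^\delta$ fewer bits has FER tending to one on $W$.*

Both theorems come from a general comparison. A sequence of outer channels has *type* $(p,\sigma)$, with $p\in(0,1)$ and $\sigma\in[0,1]$, if
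$$p_c\to p\qquad\text{and}\qquad\max\{1,np_s\}=n^{\sigma+o(1)}.$$
Thus $E_p$ has $\sigma=0$, and a fixed $p_s>0$ gives $\sigma=1$.

**Theorem 3 (ordering of outer channels).** *Fix $\beta>1$ and $\delta\in[0,1]$. Let $W_n$ and $W_n'$ have types $(p,\sigma)$ and $(p',\sigma')$. Consider the inequalities*
$$p>p',\qquad p\,(\beta-\max\{\sigma,\delta\})>p'(\beta-\max\{\sigma',\delta\}).\tag{2}$$

*(a) Suppose both hold, and let $1\le d_n\le n$ with $d_n=n^{\delta+o(1)}$. There is a constant $K$ such that, for all large $n$ and every code $\mathcal X$ with distinct strands, the probability that the decoder (3) gets at least $d_n$ strands wrong on $W_n$ is at most $K\cdot\mathrm{FER}(\mathcal X,W_n')$. In particular,*
$$\mathrm{FER}(\mathcal X,W_n)\le K\cdot\mathrm{FER}(\mathcal X,W_n')$$
*whenever $\mathcal X$ has minimum distance at least $d_n$.*

*(b) If either inequality is strictly reversed, there are index-based codes of minimum distance at least $n^{\delta-o(1)}$ whose FER tends to zero on $W_n'$ and to one on $W_n$.*

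Two special cases are worth noting. For $\delta=1$, condition (2) reduces to $p>p'$. Hence substitutions and erasures have the same threshold for all codes of distance $n^{1-o(1)}$. The same reduction occurs for $\sigma=\sigma'=1$. Hence a code that is reliable at one fixed positive substitution probability, however small, is reliable at every other, provided $p_c$ is slightly increased.

### C. Organization

Section II gives the model. Section III proves a finite-length comparison inequality. Section IV proves Theorem 3, and Section V deduces Theorems 1 and 2. Section VI gives two applications, and Section VII concludes.

### D. Notations

Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $N=2^l$. A matrix with distinct rows is identified with its set of rows. In set operations, the channel output stands for its set of non-empty rows. A *$t$-sample* of a set keeps each element independently with probability $t$. The indicator of an event $F$ is $\mathbb 1_F$.

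## II. System Model

A codeword is an $n\times l$ binary matrix $\mathbf X$ with distinct rows. A code $\mathcal X$ stores $\log|\mathcal X|$ bits and has rate $\log|\mathcal X|/(nl)$. It is *index-based* if the $i$-th row of each codeword consists of $w=l-\lceil\log n\rceil$ data bits followed by the address $i$. The distance between codewords is
$$\Delta(\mathbf X,\mathbf X')=|\mathbf X\setminus\mathbf X'|=|\mathbf X'\setminus\mathbf X|.$$
The channel output is $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_n)$, in which erased rows are empty. We use the decoder of [1],
$$\widehat{\mathbf X}\in\arg\max_{\mathbf X'\in\mathcal X}|\mathbf X'\cap\mathbf Z|,\tag{3}$$
with ties broken arbitrarily. It gets $\Delta(\mathbf X,\widehat{\mathbf X})$ strands wrong.

As in [1], we assume $p_c>p_s/(N-1)$. Put
$$t=p_c-\frac{p_s}{N-1},\qquad s=\frac{Np_s}{N-1}.\tag{4}$$
The channel then has an equivalent description. Each row is *genuine* (delivered unchanged) with probability $t$, erased with probability $p_e$, or *spurious* with probability $s$. A spurious row is uniform on all $N$ strings.

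The set $\mathcal T$ of genuine rows is a $t$-sample of $\mathbf X$. Given $\mathcal T$, the output is independent of $\mathbf X$. Let $\mathcal A\subseteq[n]$ be the set of output positions that hold genuine rows.

**Lemma 1.** *(a) Let $s>0$, and let $\mathbf X,\mathbf X'$ be any two matrices with $n$ distinct rows. Suppose $(\mathbf Z,\mathcal A)$ is possible under $\mathbf X$ and $|\mathcal A|\le(1-\eta)n$, where $\eta>0$. With $\mathcal L=\{i\in\mathcal A:\mathbf z_i\notin\mathbf X'\}$,*
$$\mathbb P(\mathbf Z,\mathcal A\mid\mathbf X)\le\Big(\frac{N}{\eta ns}\Big)^{|\mathcal L|}\,\mathbb P(\mathbf Z,\mathcal A\setminus\mathcal L\mid\mathbf X').$$

*(b) Condition on $(\mathbf X,\mathcal T)$, and let $\mathcal D\subseteq\mathbf X$ have $m\ge1$ elements. With probability at least $1-n/N$, at most $2m$ positions of $\mathbf Z$ hold strings of $\mathcal D$.*

*Proof.* Let $\mathbf Z$ have $n'$ non-empty rows. If the positions in $\mathcal A$ hold distinct rows of $\mathbf X$, then
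$$\mathbb P(\mathbf Z,\mathcal A\mid\mathbf X)=\frac{(n-|\mathcal A|)!}{n!}\,t^{|\mathcal A|}\Big(\frac sN\Big)^{n'-|\mathcal A|}p_e^{\,n-n'}.$$
The first factor is the probability that the shuffle sends those rows to those positions. The same formula applies to $\mathcal A\setminus\mathcal L$ and $\mathbf X'$. The ratio of the two probabilities is
$$\frac{(n-|\mathcal A|)!}{(n-|\mathcal A|+|\mathcal L|)!}\Big(\frac{tN}{s}\Big)^{|\mathcal L|}\le\Big(\frac N{\eta ns}\Big)^{|\mathcal L|},$$
which proves (a).

For (b), at most $m$ genuine rows lie in $\mathcal D$. The expected number of spurious rows in $\mathcal D$ is at most $nm/N$. Apply Markov's inequality. ∎

## III. A Finite-Length Comparison

**Proposition 1.** *Let $N\ge2n$, $1\le d\le n$ and $0<\epsilon<1/2$. For outer channels $W=(p_c,p_e,p_s)$ and $W'=(p_c',p_e',p_s')$, put*
$$\lambda=l-\log\max\{np_s,d\},\qquad\lambda'=l-\log\max\{np_s',d\},\qquad\kappa=\log(16/\epsilon^2).$$
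*Suppose that*
$$p_c'\le p_c-2\epsilon\qquad\text{and}\qquad p_c'(\lambda'+\kappa)\le(p_c-2\epsilon)(\lambda-\kappa).\tag{5}$$
*Then, for every code $\mathcal X$, the decoder (3) on $W$ satisfies*
$$\mathbb P\big(\Delta(\mathbf X,\widehat{\mathbf X})\ge d\big)\le\frac8{\epsilon^2}\,\mathrm{FER}(\mathcal X,W').$$

The proof passes through a truncated union bound. Fix $\mathcal X$, $d$ and $\epsilon$, and put $\gamma=e^{-\epsilon/4}$. For $0<\zeta\le1$ and $\mathcal T\subseteq\mathbf X\in\mathcal X$, define
$$S_\zeta(\mathbf X,\mathcal T)=\sum_{\mathbf X'\in\mathcal X:\ \Delta(\mathbf X,\mathbf X')\ge d}\zeta^{|\mathcal T\setminus\mathbf X'|}\,\gamma^{\Delta(\mathbf X,\mathbf X')},$$
$$\Gamma(t,\zeta)=\mathbb E\min\{1,S_\zeta(\mathbf X,\mathcal T)\},$$
where $\mathbf X$ is uniform and $\mathcal T$ is a $t$-sample of $\mathbf X$. The sum $S_\zeta$ is nonincreasing in $\mathcal T$, so $\Gamma$ is nonincreasing in $t$.

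The first lemma below bounds the error probability by $\Gamma$. The second trades $t$ against $\zeta$. The third bounds $\Gamma$ by the optimal error probability.

**Lemma 2 (upper bound).** *Suppose a channel treats the rows independently and delivers each correctly with probability $p_c\ge\epsilon$. Suppose that, for each string outside $\mathbf X$, the expected number of rows turned into that string is at most $\nu$. If $8\nu/\epsilon^2\le\zeta\le1$ and $\zeta>0$, then*
$$\mathbb P\big(\Delta(\mathbf X,\widehat{\mathbf X})\ge d\big)\le\Gamma(p_c-\epsilon,\zeta).$$

**Lemma 3 (rescaling).** *If $0<p'\le p-2\epsilon$, $p\le1$, $0<\zeta'\le1$ and $0<\zeta\le(\zeta')^{p'/(p-2\epsilon)}$, then*
$$\Gamma(p-\epsilon,\zeta)\le\epsilon^{-1}\,\Gamma(p',\zeta').$$

**Lemma 4 (lower bound).** *Let $N\ge2n$, and let $W$ be an outer channel with $p_c\le1-\epsilon$. For $\zeta=\epsilon^2\max\{np_s,d\}/(16N)$,*
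$$\Gamma(p_c,\zeta)\le8\epsilon^{-1}\,\mathrm{FER}(\mathcal X,W).$$

*Proof of Proposition 1.* Put $\zeta=2^{-(\lambda-\kappa)}$ and $\zeta'=2^{-(\lambda'+\kappa)}$. By (5), we have $\zeta\le(\zeta')^{p_c'/(p_c-2\epsilon)}\le1$. On $W$ we may take $\nu=np_s/(N-1)\le2np_s/N$, so $8\nu/\epsilon^2\le\zeta$. Lemmas 2, 3 and 4 give, in turn,
$$\mathbb P\big(\Delta(\mathbf X,\widehat{\mathbf X})\ge d\big)\le\Gamma(p_c-\epsilon,\zeta)\le\epsilon^{-1}\Gamma(p_c',\zeta')\le8\epsilon^{-2}\,\mathrm{FER}(\mathcal X,W').\qquad∎$$

We will twice use the following observation. If $a_j\ge0$ and the events $F_j$ each have probability at least $c$, then
$$\mathbb E\min\Big\{1,\sum_ja_j\mathbb 1_{F_j}\Big\}\ge c\,\min\Big\{1,\sum_ja_j\Big\}.\tag{6}$$
Indeed, with $a=\sum_ja_j$, we have $\min\{1,u\}\ge u/\max\{1,a\}$ for $0\le u\le a$. No independence is needed.

### A. Proof of Lemma 2

Split correct delivery into two outcomes: *primary*, with probability $p_c-\epsilon$, and *reserve*, with probability $\epsilon$. Condition on $\mathbf X$ and on the set $\mathcal T$ of primary rows.

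The other rows remain independent. The conditioning multiplies the probabilities of their remaining outcomes by $1/(1-p_c+\epsilon)$, which lies between $1$ and $1/\epsilon$.

Fix $\mathbf X'$, and write $m=\Delta(\mathbf X,\mathbf X')$ and $j=|\mathcal T\setminus\mathbf X'|$. Let $G$ count the reserve rows in $\mathbf X\setminus\mathbf X'$. Let $B$ count the rows whose output lies in $\mathbf X'\setminus\mathbf X$. If $\widehat{\mathbf X}=\mathbf X'$, then
$$B\ge|(\mathbf X'\setminus\mathbf X)\cap\mathbf Z|\ge|(\mathbf X\setminus\mathbf X')\cap\mathbf Z|\ge j+G.$$
With $u=\zeta/2\le1/2$, the conditional probability of this event is at most $u^j\,\mathbb E[u^{G-B}]$.

A row outside $\mathcal T$ contributes to at most one of $G$ and $B$. If it does so with probabilities $g$ and $b$, its factor in the expectation is
$$1-g(1-u)+b(u^{-1}-1)\le\exp(-g/2+b/u).$$
The values of $g$ sum to at least $\epsilon(m-j)$. The values of $b$ sum to at most $m\nu/\epsilon$, and $\nu/(\epsilon u)\le\epsilon/4$. Therefore
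$$\mathbb P(\widehat{\mathbf X}=\mathbf X'\mid\mathbf X,\mathcal T)\le u^j\exp\Big(-\frac{\epsilon(m-j)}2+\frac{\epsilon m}4\Big)=(ue^{\epsilon/2})^j\gamma^m\le\zeta^j\gamma^m.$$
Sum over all $\mathbf X'$ with $m\ge d$, bound the resulting probability also by one, and average over $(\mathbf X,\mathcal T)$. ∎

### B. Proof of Lemma 3

Let $\mathcal T$ be a $(p-\epsilon)$-sample of $\mathbf X$, and let $\mathcal T'$ be a $p'/(p-\epsilon)$-sample of $\mathcal T$. Then $\mathcal T'$ is a $p'$-sample of $\mathbf X$.

Condition on $(\mathbf X,\mathcal T)$. For each $\mathbf X'$, Markov's inequality shows that
$$|\mathcal T'\setminus\mathbf X'|\le\frac{p'}{p-2\epsilon}\,|\mathcal T\setminus\mathbf X'|$$
with probability at least $1-(p-2\epsilon)/(p-\epsilon)\ge\epsilon$. On this event, $(\zeta')^{|\mathcal T'\setminus\mathbf X'|}\ge\zeta^{|\mathcal T\setminus\mathbf X'|}$. By (6),
$$\mathbb E\big[\min\{1,S_{\zeta'}(\mathbf X,\mathcal T')\}\mid\mathbf X,\mathcal T\big]\ge\epsilon\min\{1,S_\zeta(\mathbf X,\mathcal T)\}.$$
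Averaging completes the proof. ∎

### C. Proof of Lemma 4

Use the description (4), with $\mathcal T$ the set of genuine rows. Since $t\le p_c$, it suffices to bound $\Gamma(t,\zeta)$. Write $P=\mathrm{FER}(\mathcal X,W)$.

*Case 1: $np_s\le d$.* Call a set of strings *ambiguous* if it is contained in at least two codewords. Let $\alpha$ be the probability that $\mathcal T$ is ambiguous. Given $\mathcal T$, the transmitted codeword is uniform among those containing $\mathcal T$, and $\mathbf Z$ gives no further information. Thus $\alpha\le2P$. Also,
$$\Gamma(t,\zeta)\le\alpha+\frac1{|\mathcal X|}\sum t^{|\mathcal T|}(1-t)^{n-|\mathcal T|}\,\zeta^{|\mathcal T\setminus\mathbf X'|}\gamma^d,\tag{7}$$
where the sum is over triples $(\mathbf X,\mathcal T,\mathbf X')$ with $\mathcal T\subseteq\mathbf X$ unambiguous and $\Delta(\mathbf X,\mathbf X')\ge d$.

Map such a triple to $(\mathbf X',\mathcal U,\mathcal V)$, where $\mathcal U=\mathcal T\cap\mathbf X'$ and $\mathcal V=\mathcal T\setminus\mathbf X'$. The map is injective, because $\mathcal T=\mathcal U\cup\mathcal V$ determines $\mathbf X$. The set $\mathcal U$ is ambiguous, since it lies in both codewords. As $t/(1-t)\le1/\epsilon$, the summand is at most
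$$t^{|\mathcal U|}(1-t)^{n-|\mathcal U|}\,(\zeta/\epsilon)^{|\mathcal V|}\gamma^d.$$
Now let $\mathcal V$ range over all sets of strings, and let $(\mathbf X',\mathcal U)$ range over all codewords and their ambiguous subsets. The second term of (7) is at most
$$\alpha\,(1+\zeta/\epsilon)^N\gamma^d\le\alpha\exp(\epsilon d/16-\epsilon d/4)\le\alpha.$$
Hence
$$\Gamma(t,\zeta)\le4P.\tag{8}$$

*Case 2: $np_s>d$.* Here $\zeta\le\epsilon^2ns/(16N)$. Let $H$ be the event $|\mathcal T|\le(1-\epsilon/2)n$. By Markov's inequality,
$$\mathbb P(H)\ge1-\frac{1-\epsilon}{1-\epsilon/2}\ge\frac\epsilon2.$$
Given $\mathbf X$, both $\mathbb 1_H$ and $\min\{1,S_\zeta\}$ are nonincreasing in $\mathcal T$. Harris's inequality [13] states that two nonincreasing functions of independent bits have nonnegative covariance. Therefore
$$\mathbb E[\mathbb 1_H\min\{1,S_\zeta\}]\ge\frac\epsilon2\,\Gamma(t,\zeta).$$

Let $F_{\mathbf X'}$ be the event that at most $2\Delta(\mathbf X,\mathbf X')$ positions of $\mathbf Z$ hold strings of $\mathbf X\setminus\mathbf X'$. Let $\widetilde S$ be the sum $S_\zeta$ restricted to those $\mathbf X'$ for which $F_{\mathbf X'}$ occurs. By Lemma 1(b), each of these events has conditional probability at least $1/2$ given $(\mathbf X,\mathcal T)$.

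Let $\phi$ be an optimal deterministic decoder. Applying (6) conditionally on $(\mathbf X,\mathcal T)$ gives
$$\frac\epsilon4\,\Gamma(t,\zeta)\le\mathbb E[\mathbb 1_H\min\{1,\widetilde S\}]\le P+\mathbb E\big[\mathbb 1_H\mathbb 1_{\{\phi(\mathbf Z)=\mathbf X\}}\widetilde S\big].\tag{9}$$

The last expectation is a sum over triples $(\mathbf Z,\mathcal A,\mathbf X')$, with $\mathbf X=\phi(\mathbf Z)\ne\mathbf X'$. Put
$$m=\Delta(\phi(\mathbf Z),\mathbf X'),\qquad\mathcal L=\{i\in\mathcal A:\mathbf z_i\notin\mathbf X'\},\qquad\mathcal A'=\mathcal A\setminus\mathcal L.$$
Then $|\mathcal L|=|\mathcal T\setminus\mathbf X'|$. By Lemma 1(a) with $\eta=\epsilon/2$, the summand satisfies
$$\frac1{|\mathcal X|}\,\mathbb P(\mathbf Z,\mathcal A\mid\mathbf X)\,\zeta^{|\mathcal L|}\gamma^m\le\frac1{|\mathcal X|}\,\mathbb P(\mathbf Z,\mathcal A'\mid\mathbf X')\,(\epsilon/8)^{|\mathcal L|}\gamma^m.$$

Fix $(\mathbf Z,\mathcal A',\mathbf X')$. The original triple is then determined by $\mathcal L$. Because $F_{\mathbf X'}$ occurs, $\mathcal L$ is a subset of a fixed set of at most $2m$ positions. Summing over $\mathcal L$ gives a factor of at most $(1+\epsilon/8)^{2m}\gamma^m\le1$. Consequently, the last expectation in (9) is at most
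$$\frac1{|\mathcal X|}\sum_{\mathbf X'}\ \sum_{\mathbf Z,\mathcal A':\ \phi(\mathbf Z)\ne\mathbf X'}\mathbb P(\mathbf Z,\mathcal A'\mid\mathbf X')=P.$$
Thus $\Gamma(t,\zeta)\le8P/\epsilon$. ∎

## IV. Proof of Theorem 3

### A. Achievability

Choose $\epsilon>0$ so small that (2) still holds with $p-3\epsilon$ in place of $p$. For $d=d_n$, the parameters of Proposition 1 satisfy
$$\frac{\lambda}{\log n}\to\beta-\max\{\sigma,\delta\},\qquad\frac{\lambda'}{\log n}\to\beta-\max\{\sigma',\delta\},$$
while $\kappa$ is constant. Hence $N\ge2n$ and (5) hold for all large $n$. This proves part (a) with $K=8/\epsilon^2$. ∎

### B. Codes with a Prescribed Threshold

All our converse statements follow from one construction.

**Proposition 2.** *Fix $\rho\in(0,1)$ and $\delta\in[0,1]$. There are index-based codes $\mathcal X_n$ of rate at least $\rho(1-1/\beta)-o(1)$ and minimum distance at least $d_n=n^{\delta+o(1)}$ with the following property. Let $W_n$ have type $(p,\sigma)$, and put*
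$$\tau(\sigma)=\rho\,\frac{\beta-\delta}{\beta-\max\{\sigma,\delta\}}.\tag{10}$$

*(a) If $p>\tau(\sigma)$, then $\mathrm{FER}(\mathcal X_n,W_n)\to0$.*

*(b) If $p<\tau(\sigma)$, then $\mathrm{FER}(\mathcal X_n',W_n)\to1$ for all subcodes $\mathcal X_n'\subseteq\mathcal X_n$ with $|\mathcal X_n'|\ge2^{-d_n}|\mathcal X_n|$.*

*Proof.* We describe the encoding scheme and then treat the two sides of the threshold.

*Encoding scheme.* Put $q=2^w=n^{\beta-1+o(1)}$ and
$$v=\Big\lceil\min\Big\{n^\delta\log n,\ \frac n{\log^2n}\Big\}\Big\rceil,\qquad b=\Big\lfloor\frac n{v\log n}\Big\rfloor,\qquad n_0=n-vb.$$
Then $v\to\infty$, $v=n^{\delta+o(1)}$, $b=n^{1-\delta+o(1)}$ and $n_0\sim n$.

Divide the addresses into $v$ blocks of size $b$ and a *main part* of size $n_0$. In each block, exactly one row, called the *pulse*, has nonzero data. Choosing its address and its data gives
$$Q=b(q-1)=n^{\beta-\delta+o(1)}$$
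possibilities per block.

Over an alphabet of size $u$, at most $2^ku^{(1-\rho)k}$ words of length $k$ lie at Hamming distance less than $(1-\rho)k$ from a given word. The greedy construction therefore gives a code with distance at least $(1-\rho)k$ and size at least $2^{-k}u^{\rho k}$.

Fill the main part with a word of such a code, using $(u,k)=(q,n_0)$. Independently, choose the pulses by a word of such a code, using $(u,k)=(Q,v)$. The two code sizes satisfy
$$M_0\ge2^{-n_0}q^{\rho n_0},\qquad M_1\ge2^{-v}Q^{\rho v},$$
and $|\mathcal X_n|=M_0M_1$. The bound on $M_0$ gives the stated rate. Each block in which two codewords differ contributes at least one to their distance. Thus the minimum distance is at least $d_n=(1-\rho)v$ for large $n$.

*Above the threshold.* On an erasure-only channel, the codeword is determined as soon as more than $\rho v$ pulses and more than $\rho n_0$ main rows survive. By the law of large numbers, $\mathcal X_n$ is reliable on $E_{p'}$ for every $p'>\rho$.

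If $p>\tau(\sigma)$, we can choose $p'\in(\rho,p)$ with
$$p'(\beta-\delta)<p\,(\beta-\max\{\sigma,\delta\}).$$
Theorem 3(a) then gives part (a).

*Below the threshold, with $\sigma\le\delta$.* Here $p<\rho$. Fix $\eta>0$ with $p+\eta<\rho$, and reveal $\mathcal T$ and all pulses to the decoder.

The set of addresses in $\mathcal T$ is independent of the codeword. With probability $1-o(1)$, it contains at most $(p+\eta)n_0$ main addresses. For each such address set, at most $M_1q^{(p+\eta)n_0}$ codewords are decoded correctly. Since $|\mathcal X_n'|\ge2^{-v}M_0M_1$, the success probability is at most
$$o(1)+2^{v+n_0}q^{-(\rho-p-\eta)n_0}=o(1).$$

*Below the threshold, with $\sigma>\delta$.* Here $ns=n^{\sigma+o(1)}$ and $p(\beta-\sigma)<\rho(\beta-\delta)$. Fix $\eta>0$ such that
$$p<1-\eta\qquad\text{and}\qquad(p+\eta)(\beta-\sigma)<\rho(\beta-\delta).$$
Call an outcome *typical* if the following three conditions hold:

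- $|\mathcal A|\le(1-\eta)n$;
- at most $(p+\eta)v$ pulses are genuine;
- at most $2v$ positions of $\mathbf Z$ hold pulses of $\mathbf X$.

By the law of large numbers and Lemma 1(b), an outcome is typical with probability $1-o(1)$, uniformly in $\mathbf X$.

Let $\mathbf X^0$ be obtained from $\mathbf X$ by setting the data of every pulse to zero. There are $M_0$ possible matrices $\mathbf X^0$. Let $\mathcal L\subseteq\mathcal A$ be the positions of the genuine pulses, and put
$$\theta=\frac N{\eta ns}=n^{\beta-\sigma+o(1)}.$$
For a typical outcome, Lemma 1(a) gives
$$\mathbb P(\mathbf Z,\mathcal A\mid\mathbf X)\le\theta^{(p+\eta)v}\,\mathbb P(\mathbf Z,\mathcal A\setminus\mathcal L\mid\mathbf X^0).$$

Sum this inequality over all codewords of $\mathcal X_n'$ and all typical outcomes on which an optimal deterministic decoder is correct. On these outcomes, $\mathbf Z$ determines $\mathbf X$. Given $\mathbf Z$ and $\mathcal A\setminus\mathcal L$, there are therefore at most $2^{2v}$ choices of $\mathcal L$. For each $\mathbf X^0$, the probabilities on the right sum to at most one. The success probability is thus at most
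$$o(1)+\frac{M_0\,4^v\,\theta^{(p+\eta)v}}{|\mathcal X_n'|}\le o(1)+\big(16\,\theta^{p+\eta}Q^{-\rho}\big)^v.$$
By the choice of $\eta$, the expression in parentheses tends to zero. ∎

**Example 1.** Take $\beta=2$, $\rho=0.6$ and $\delta=0$. The codes have asymptotic rate $0.3$ and are reliable for every erasure probability below $0.4$, so they achieve the erasure capacity. However, $\tau(1)=1.2>1$. Their FER therefore tends to one for every fixed $p_s>0$, even when $p_e=0$.

### C. Converse

Suppose first that $p<p'$. Apply Proposition 2 with distance exponent $1$ and $\rho\in(p,p')$. The threshold (10) equals $\rho$ for every $\sigma$. The codes are therefore reliable on $W_n'$ and have FER tending to one on $W_n$.

Suppose instead that the second inequality in (2) is strictly reversed. Choose $\rho$ with
$$p\,(\beta-\max\{\sigma,\delta\})<\rho(\beta-\delta)<p'(\beta-\max\{\sigma',\delta\}).$$
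Then $0<\rho<1$, $p<\tau(\sigma)$ and $p'>\tau(\sigma')$. Proposition 2 with distance exponent $\delta$ completes the proof of Theorem 3(b). ∎

## V. Proofs of Theorems 1 and 2

The channel $W$ has type $(p_c,1)$, and $E_p$ has type $(p,0)$. Recall that $p_c(\beta-1)=\beta C$.

### A. Proof of Theorem 1

For $\delta=0$, condition (2) reads $p_c>p$ and $\beta C>\beta p$. Both hold if $p<C$, so part (a) follows from Theorem 3(a) with $d_n=1$.

For part (b), apply Proposition 2 with $\delta=0$ and $\rho\in(C,p)$. Then $\tau(0)=\rho<p$ and $\tau(1)=\rho\beta/(\beta-1)>p_c$. Taking $\rho$ close to $p$ brings the rate close to $p(1-1/\beta)$, the capacity of $E_p$. ∎

### B. Proof of Theorem 2

For part (a), choose $\delta_1$ with $\delta^*<\delta_1<\min\{\delta,1\}$, and put $d=\lceil n^{\delta_1}\rceil$. Since $p_c>p$ and $\beta C>p(\beta-\delta_1)$, Theorem 3(a) applies with exponent $\delta_1$. This proves the assertion about wrongly decoded strands.

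At most $\sum_{j<d}(nN)^j\le(nN)^d$ codewords lie at distance less than $d$ from a given codeword, including that codeword itself. Greedy colouring therefore partitions $\mathcal X_n$ into $\chi\le(nN)^d$ subcodes $\mathcal X_{n,i}$, each of minimum distance at least $d$. Revealing the colour cannot increase the error probability, so
$$\sum_i\frac{|\mathcal X_{n,i}|}{|\mathcal X_n|}\,\mathrm{FER}(\mathcal X_{n,i},E_p)\le\mathrm{FER}(\mathcal X_n,E_p).$$

The subcodes of size at least $|\mathcal X_n|/(2\chi)$ contain at least half of all codewords. One of them thus has FER at most $2\,\mathrm{FER}(\mathcal X_n,E_p)$ on $E_p$. By Theorem 3(a), these subcodes are reliable on $W$. The number of bits lost is at most $1+d\log(nN)$, which is below $n^\delta$ for large $n$.

For part (b), choose $\delta_1\in(\delta,\delta^*)$. Then $p(\beta-\delta_1)>\beta C$, so some $\rho\in(0,p)$ satisfies $\rho(\beta-\delta_1)>\beta C$. The codes of Proposition 2 with parameters $(\rho,\delta_1)$ have $\tau(0)<p$, $\tau(1)>p_c$ and $d_n\ge n^\delta$ for large $n$. They have all the required properties. ∎

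## VI. Two Applications

The practical encoder in [1] applies one binary linear code to every data column. Section VI of [1] doubts that capacity can be proved for this encoder with a random binary code. The case $\delta=1$ of Theorem 3 gives such a proof, with joint decoding of the columns.

**Corollary 1.** *Let $\mathcal B_n$ be binary linear codes of length $n$ and minimum distance $n^{1-o(1)}$. Suppose they are reliable on the binary erasure channel with survival probability $p\in(0,1)$. The index-based codes whose data columns are arbitrary words of $\mathcal B_n$ are reliable on every fixed outer channel with $p<p_c<1$. In particular, random binary linear column codes achieve the capacity (1).*

*Proof.* The resulting code has the same minimum distance as $\mathcal B_n$. Under erasures, it is uniquely decodable unless the erased addresses contain the support of a nonzero word of $\mathcal B_n$. This is the same event for every column, and its probability tends to zero. Apply Theorem 3(a) with $\delta=1$.

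For $r<p<p_c$, a random binary linear code of rate $r$ satisfies both hypotheses with high probability. The overall rate tends to $r(1-1/\beta)$, and $r$ can approach $p_c$. ∎

The method also applies without shuffling. For independently located errors and large alphabets, it replaces the minimum-distance radius of [4] by the erasure threshold. Unlike [5]–[8], it does not assume linearity.

**Corollary 2.** *Let $\mathcal B\subseteq[q]^n$, $q\ge2$, be any code of minimum Hamming distance at least $d\in[1,n]$. Let $V$ be a memoryless channel that delivers a symbol correctly with probability $p_c$ and otherwise erases it or replaces it by a uniformly random different symbol. Let $V_p$ be the erasure channel with survival probability $p$. If $\epsilon>0$, $0<p\le p_c-3\epsilon$ and $q^\epsilon\ge256\,n/(\epsilon^4d)$, then*
$$\mathrm{FER}(\mathcal B,V)\le4\epsilon^{-1}\,\mathrm{FER}(\mathcal B,V_p).$$

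*Proof.* Identify a word $x$ with the set $\{(i,x_i):i\in[n]\}$ in a universe of size $N=nq$. Lemmas 2 and 3 and Case 1 of Lemma 4 do not use the binary form of the strings. Put
$$\zeta=\frac{16}{\epsilon^2q},\qquad\zeta'=\frac{\epsilon^2d}{16nq}.$$
With $\kappa$ as in Proposition 1, the hypotheses give
$$(p_c-2\epsilon)\log\frac1\zeta-p\log\frac1{\zeta'}\ge\epsilon\log q-2\kappa-\log\frac nd\ge0.$$
Apply Lemma 2 with $\nu=2/q$, then Lemma 3, and then (8) to $V_p$. ∎

## VII. Conclusions

For codes with distinct strands and $\beta>1$, we determined which erasure guarantees carry over to an outer channel with fixed positive substitution probability. Reliability at survival probability $p$ always carries over when $p<C$, and need not carry over when $p>C$. For $C<p<p_c$, the worst-case cost of repairing a code is a number of bits with exponent $\beta(1-C/p)$ in $n$. This cost is sublinear, which explains why it is invisible in the capacity.

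We have not treated equality in (2) or codewords with repeated strands. The counterexamples are nonlinear, and the positive results use a decoder that need not run in polynomial time.
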